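\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hN}{\widehat{\mathcal{N}}}
\newcommand{\hK}{\widehat{K}}

\begin{document}

\title[Chaotic geodesics on Markov probabilities]{Chaotic geodesics on the manifolds of Markov equilibrium probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\cN_k$ be the manifold of Markov equilibrium probabilities of order $k$ for the shift on $d\geq 2$ symbols, with the Riemannian metric given by the asymptotic variance. A geodesic along which a transition probability reaches zero has a unique analytic continuation, as long as the chain remains irreducible. For $k=0$ the geodesic flow continued in this way is the periodic flow of a round sphere. We show that for every $k\geq 1$ it has a compact invariant set of positive topological entropy and infinitely many closed orbits of bounded length, and that it is not Liouville integrable by meromorphic functions.

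The main case is the surface $d=2$, $k=1$, which is also the space of equilibrium states of the one-dimensional Ising model. There we obtain an explicit symbolic dynamics for geodesics passing near zero temperature. We also show that the geodesic flow of this surface has no nonconstant real analytic first integral on the unit tangent bundle, even without the continuation.
\end{abstract}

\maketitle

\section{Introduction}

The asymptotic variance defines a Riemannian metric on the manifold $\cN$ of H\"older equilibrium probabilities of the shift (see \cite{GKLM}). It is the Hessian of the pressure, and on Markov probabilities it is the Fisher information metric (see \cite{Nag}). Lopes and Ruggiero \cite{LR} proposed its geodesic flow as a model for a system evolving out of equilibrium, and they plotted geodesics on the surface $K$ of Markov probabilities on two symbols.

We ask what kind of dynamical system this flow is on Markov probabilities. For Bernoulli probabilities the answer is classical: the square roots of the weights move along great circles of a sphere. We show that one step of memory is enough to make the flow chaotic.

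Let us describe the setting. Let $\mathcal A$ be an alphabet with $d\geq2$ symbols. We denote by $\cN_k\subset\cN$ the set of probabilities $\mu$ on $\mathcal A^{\mathbb N}$ whose Jacobian $J>0$ depends on the first $k+1$ coordinates. We write it as $J(y,x)$, with $y\in\mathcal A$ and $x\in\mathcal A^k$, so that $\sum_yJ(y,x)=1$. The measures $\mu[x]$ of the cylinders form the stationary vector of the chain which moves from $x$ to $(y,x_1,\dots,x_{k-1})$ with probability $J(y,x)$. If we set $J(y,x)=\psi_x(y)^2$, then each $\psi_x$ is in the unit sphere $S^{d-1}$, and the metric is
\begin{equation}\label{metric}
g=\sum_{x,y}\mu[x]\,\frac{dJ(y,x)^2}{J(y,x)}=4\sum_x\mu[x]\,|d\psi_x|^2 .
\end{equation}

\begin{definition}
We denote by $\hN_k$ the open set of all $\psi\in (S^{d-1})^{\mathcal A^k}$ for which the chain is irreducible, endowed with the metric \eqref{metric}.
\end{definition}

On $\hN_k$ the stationary vector is positive and analytic, so $g$ is an analytic Riemannian metric. A geodesic of $\cN_k$ may reach a point of $\hN_k$ where some $J(y,x)$ vanishes. Its prolongation in $\hN_k$ is then the analytic continuation in time of the curve of Jacobians, which bounces off the face $J(y,x)=0$. The manifold $\hN_0$ is the round sphere of radius $2$. Our main result is:

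\begin{theorem}\label{main}
Let $d\geq2$ and $k\geq1$.
\begin{enumerate}
\item The unit speed geodesic flow of $\hN_k$ has a compact invariant set with topological entropy larger than $1/100$.
\item $\hN_k$ has an infinite sequence of distinct closed geodesics whose lengths tend to $4\pi$.
\item The complexified geodesic flow is not Liouville integrable by meromorphic first integrals.
\end{enumerate}
\end{theorem}

The essential case is $d=2$, $k=1$. As in \cite{LR}, we parameterize $K=\cN_1$ by the matrices
$$P=\begin{pmatrix} r&1-r\\ 1-s&s\end{pmatrix},\qquad (r,s)\in(0,1)\times(0,1).$$
The component $\hK$ of $\hN_1$ which contains $K$ is a plane with coordinates $(\xi,\eta)$, where
$$r=\tanh^2\frac{\xi+\eta}{2},\qquad s=\tanh^2\frac{\xi-\eta}{2},\qquad K=\{|\eta|<\xi\}.$$
We call the line $\eta=0$ the \emph{axis}. In the language of the Ising chain it is the line of zero magnetic field, and $\xi\to\infty$ along it is the zero temperature limit. An \emph{excursion} of a geodesic is an arc between consecutive zeros of $\xi$. Its \emph{steepest crossing} is the point where it meets the axis at the largest angle, angles being taken in $(0,\pi/2]$.

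\begin{definition}
A sequence of integers $(n_i)_{i\in\mathbb Z}$ is \emph{admissible} if any three consecutive differences $m_i=n_{i-1}-n_i$ form one of the words
$$\pm(1,1,1),\quad \pm(1,1,0),\quad \pm(1,0,-1),\quad \pm(0,1,1).$$
Thus the sequence rises for at least two steps, pauses once, falls for at least two steps, pauses once, and so on.
\end{definition}

\begin{theorem}\label{symbolic}
There exist $N$ and $C_0$ with the following property. For every admissible sequence with all $n_i\geq N$, there is a complete geodesic of $\hK$ made of excursions $\Gamma_i$, $i\in\mathbb Z$, such that:
\begin{enumerate}
\item $\Gamma_i$ has a unique steepest crossing $(\pm\rho_i,0)$, and $|\rho_i-2\pi n_i/\sqrt7|\leq C_0$;
\item the geodesic meets the axis exactly $n_i-1$ times strictly between the steepest crossings of $\Gamma_i$ and $\Gamma_{i+1}$.
\end{enumerate}
If the sequence is periodic, the geodesic can be chosen closed.
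\end{theorem}

These geodesics bounce off the sides $r=0$ and $s=0$ of the square. The next result concerns the open square only, and needs no continuation.

\begin{theorem}\label{square}
Every real analytic function on the unit tangent bundle of $K$ which is constant along geodesics is constant. Moreover, every point of $K$ with $r=s$, for instance the probability of maximal entropy, is the base point of infinitely many geodesic loops contained in $K$.
\end{theorem}

To our knowledge the integrability of these flows had not been decided, even for $K$. The curvature of $K$ was computed in \cite{JM} and in Proposition 8.1 of \cite{GKLM}. Dolan \cite{Dol} showed that the line of zero field is a geodesic which reaches zero temperature in finite length. For other thermodynamic models, geodesics turning back near a critical point were observed numerically in \cite{KMPS}. In Section 4 of \cite{LR} the surface $K$ is stated to be flat, but its curvature is $1/(2-r-s)$ (see Subsection \ref{coord}). We use no result of \cite{LR}. All geodesics below are geodesics of finite dimensional manifolds, and we make no claim about geodesics of $\cN$.

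Positive curvature is known to be compatible with positive entropy, by the perturbation argument of \cite{KW}. Here the metric is given and there is no small parameter. We borrow from celestial mechanics the idea of rescaling near a singularity \cite{McG} and of exploiting the orbits which spiral there \cite{Dev}, \cite{Moe}. Near zero temperature, a small arch of a geodesic over the axis has width close to $4\pi/\sqrt7$, while a very high arch has width at least $2\pi-o(1)$. This gap yields Theorem \ref{square}. To get Theorem \ref{symbolic} we combine it with area preservation and some explicit inequalities.

Section \ref{prel} contains the geodesic equation and its linearization. Section \ref{zero} treats the zero temperature limit. Theorems \ref{symbolic}, \ref{square} and \ref{main} are proved in Sections \ref{chaos}, \ref{integrals} and \ref{higher}, respectively. One estimate is left to the Appendix.

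\section{Preliminaries for the study of the geodesic flow of $\hK$}\label{prel}

Throughout the paper we use the constants
$$\omega=\frac{\sqrt7}{4},\qquad \nu=-\frac14+i\omega,\qquad \ell=\frac{2\pi}{\sqrt7}=2.3748\ldots,$$
and the real linear form
$$\Lambda(\zeta)=2\re\zeta+\frac{2}{\sqrt7}\im\zeta,\qquad \zeta\in\mathbb C.$$
Note that $\Lambda(\nu)=0$, $\Lambda(\bar\nu)=-1$, $\Lambda(i\pi)=\ell$ and $|\Lambda(\zeta)|\leq2.14\,|\zeta|$.

\subsection{Isothermal coordinates}\label{coord}

Let $a=1-r$ and $b=1-s$. The chain is irreducible when $ab\neq0$, and its stationary vector is $(b,a)/(a+b)$. Put $u=\xi+\eta$, $v=\xi-\eta$ and
$$\psi_0=\Big(\tanh\frac u2,\ \sech\frac u2\Big),\qquad \psi_1=\Big(\sech\frac v2,\ \tanh\frac v2\Big).$$
These coordinates cover $\hK$. Since $da^2=a^2(1-a)\,du^2$, and likewise for $b$, we get
$$g=\frac{du^2+dv^2}{V}=\frac{2\,(d\xi^2+d\eta^2)}{V},\qquad V=\frac1a+\frac1b=1+\cosh\xi\cosh\eta .$$
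The curvature is $\frac12V(\partial_u^2+\partial_v^2)\log V=1/(a+b)$. The reflections $\xi\mapsto-\xi$ and $\eta\mapsto-\eta$ are isometries. In particular the axis is a geodesic, and other geodesics can only meet it transversally.

We parameterize geodesics by Euclidean arc length in $(\xi,\eta)$, and we measure their direction $\theta$ from $-\partial_\xi$. The geodesic equation is then
\begin{equation}\label{geo}
\dot\xi=-\cos\theta,\qquad\dot\eta=\sin\theta,\qquad
\dot\theta=-\frac{\sinh\xi\cosh\eta\sin\theta+\cosh\xi\sinh\eta\cos\theta}{2V}.
\end{equation}
We write $X=(\eta,\theta)$ and
$$w(X)=\theta+\frac\eta4+i\omega\eta .$$

\subsection{The linearized equation along the axis}

Linearizing \eqref{geo} at $X=0$ gives $\theta=-d\eta/d\xi$ and
$$\frac{d^2\eta}{d\xi^2}-\frac12\tanh\frac\xi2\,\frac{d\eta}{d\xi}+\Big(\frac12-\frac14\sech^2\frac\xi2\Big)\eta=0 .$$
The substitution $\eta=\sqrt{2\cosh(\xi/2)}\,y$ turns this into the P\"oschl--Teller equation
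$$y''+\Big(\omega^2-\frac1{16}\sech^2\frac\xi2\Big)y=0 .$$
It has the solution
$$f(\xi)=e^{-i\omega\xi}\,{}_2F_1\Big(\frac12,\frac12;1+2i\omega;\frac1{1+e^\xi}\Big).$$
By Gauss' connection formula, $f(-\xi)=c_1\overline{f(\xi)}+c_2f(\xi)$, where
$$c_1=\frac{\Gamma(1+2i\omega)\Gamma(2i\omega)}{\Gamma(\frac12+2i\omega)^2},\qquad c_2=\frac{\Gamma(1+2i\omega)\Gamma(-2i\omega)}{\pi}.$$
Hence
\begin{equation}\label{refl}
\Big|\frac{c_2}{c_1}\Big|=\frac1{\cosh 2\pi\omega}<\frac1{31.9}.
\end{equation}

Each real solution of the linearized equation is $\eta=\omega^{-1}\sqrt{2\cosh(\xi/2)}\,\im(Cf)$ for a unique $C\in\mathbb C$. If this solution has data $X$ at $\xi\geq0$, we set
$$Z_\xi(X)=Ce^{-\nu\xi}.$$
The maps $Z_\xi:\mathbb R^2\to\mathbb C$ are real linear isomorphisms, and $Z_\xi\to w$ as $\xi\to\infty$. So they and their inverses are uniformly bounded.

\subsection{Coordinates on the section $\xi=0$}

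Let $\Sigma$ be the universal cover of $\mathbb R^2\setminus\{0\}$. A point of $\Sigma$ is a vector $X\ne0$ together with a choice $\varphi$ of the argument of $\theta+i\eta$. We define $\log w$ on $\Sigma$ by requiring $\im\log w=\varphi$ when $\eta=0$, and we define $\log Z_\xi$ by continuity in $\xi\in[0,\infty]$. Consider the half turn $S$ and the reflection $R$ given by
$$S(\eta,\theta,\varphi)=(-\eta,-\theta,\varphi+\pi),\qquad R(\eta,\theta,\varphi)=(-\eta,\theta,-\varphi),$$
and the functions
$$\alpha=\Lambda\circ\log Z_0,\qquad \beta=\alpha\circ R .$$
The map $S$ adds $i\pi$ to $\log Z_0$, and $RS=S^{-1}R$. Therefore
\begin{equation}\label{deck}
\alpha\circ S^nR=\beta+\ell n,\qquad \beta\circ S^nR=\alpha-\ell n .
\end{equation}

\begin{lemma}\label{ab}
The map $(\alpha,\beta):\Sigma\to\mathbb R^2$ is injective. There is a constant $c_0$ such that
$$\big|\beta-\Lambda\big(\overline{\log Z_0}\big)-c_0\big|<0.069 .$$
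\end{lemma}

\begin{proof}
At $\xi=0$, the reflection $R$ replaces a solution $\eta(\xi)$ by $-\eta(-\xi)$. So it replaces $C$ by $\bar c_1\bar C-c_2C$. Writing $\zeta=\log Z_0$, we get
$$\beta=\Lambda(\bar\zeta)+c_0+\mathfrak e(\im\zeta),\qquad \mathfrak e(t)=\Lambda\Big(\log\Big(1-\frac{c_2}{\bar c_1}e^{2it}\Big)\Big).$$
By \eqref{refl}, $|\mathfrak e|<0.069$ and $|\mathfrak e'|<0.14$. Thus $\alpha-\beta=\frac4{\sqrt7}\im\zeta-c_0-\mathfrak e(\im\zeta)$ is a strictly increasing function of $\im\zeta$. It determines $\im\zeta$, and then $\alpha$ determines $\re\zeta$.
\end{proof}

\section{The geodesics in the zero temperature limit}\label{zero}

As $\xi\to\infty$, the system \eqref{geo} converges to
\begin{equation}\label{lim}
\dot\xi=-\cos\theta,\qquad\dot\eta=\sin\theta,\qquad\dot\theta=-\tfrac12(\sin\theta+\tanh\eta\cos\theta).
\end{equation}
This is the geodesic equation of the metric $e^{-\xi}(d\xi^2+d\eta^2)/\cosh\eta$. Its last two equations form an autonomous system with two rest points. The point $X=0$ is an attracting focus, near which $\dot w=\nu w+O(|w|^3)$. The point $X=(0,\pi)$ is its time reversal. In the strip $|\theta|<\pi/2$ the proper function
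\begin{equation}\label{energy}
\mathcal E=-\log\cos\theta+\tfrac12\log\cosh\eta\qquad\text{satisfies}\qquad\dot{\mathcal E}=-\tfrac12\sin\theta\tan\theta .
\end{equation}
By LaSalle's principle, every orbit which enters this strip converges to $X=0$.

\subsection{Arches}

We label an orbit leaving the axis in the direction $\theta\in(0,\pi)$ by the number $z=1-\cos\theta\in(0,2)$.

\begin{lemma}\label{arch}
There exist $z_*\in(0,0.134)$, a smooth increasing bijection $H:(0,2-z_*)\to(0,z_*)$ and a smooth function $L$ with the following properties.
\begin{enumerate}
\item The orbit of \eqref{lim} which leaves $(\rho,0)$ with label $z<2-z_*$ first returns to the axis at $(\rho-L(z),0)$. There $\theta\in(-\pi/6,0)$ and $1-\cos\theta=H(z)$.
\item $H'=e^{-L/2}$.
\item Write $z=1+\cos\theta_1$ and $H(z)=1-\cos\theta_2$, with $\theta_1,\theta_2\in(0,\pi)$. Then $\delta=\theta_1-\theta_2$ is positive and tends to $0$ as $z\to2-z_*$. If $\delta\leq1/3$, then
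$$L(z)\geq2\pi-\delta .$$
\end{enumerate}
\end{lemma}

\begin{proof}
Given $h>0$, consider the orbit through $X=(h,0)$. Whenever $\dot\eta=0$ we have $\ddot\eta=-\frac12\tanh\eta$. So $\eta$ decreases strictly in both time directions while it is positive. It reaches $0$ in both directions, since otherwise $X$ would converge to one of the two foci without turning around it.

We obtain an arch made of two graphs over $0\leq\eta<h$. Put $\Theta_1=\pi-\theta$ on the ascending graph and $\Theta_2=-\theta$ on the descending one. Both take values in $(0,\pi)$ and satisfy
\begin{equation}\label{scalar}
\frac{d\Theta}{d\eta}=\frac12(1-\tanh\eta\cot\Theta),\qquad\frac{d\xi}{d\eta}=\cot\Theta .
\end{equation}
As $\eta\to h$ we have $\Theta_1\to\pi$ and $\Theta_2\to0$. Let $\theta_j=\Theta_j(0)$. These angles are continuous in $h$, and they tend to $\pi$ and $0$ as $h\to0$. Solutions of \eqref{scalar} do not cross, so $\theta_1$ is strictly decreasing in $h$, $\theta_2$ is strictly increasing, and $\Delta=\Theta_1-\Theta_2$ is positive. Moreover,
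\begin{equation}\label{gap}
\frac{d\Delta}{d\eta}=\frac12\tanh\eta\,(\cot\Theta_2-\cot\Theta_1)\geq\frac12\Delta\tanh\eta .
\end{equation}
Hence $\delta=\Delta(0)\leq\pi/\sqrt{\cosh h}$, and $\theta_1,\theta_2$ have a common limit $\theta_*$ as $h\to\infty$. We set $z_*=1-\cos\theta_*$.

For $\Theta<\pi/2$, put $U=\tan^2\Theta$ and $t=\tanh\eta$. Then \eqref{scalar} reads
$$\frac{dU}{d\eta}=(1+U)(\sqrt U-t).$$
The function $U_0=(1+2t)/3$ is a subsolution. Indeed, the required inequality is $\sqrt{U_0}\geq(1+2t)/(2+t)$, which is equivalent to $(1-t)^2\geq0$. A solution which reaches this barrier stays above it. Since $\Theta_2$ ends at $0$, we conclude that
$$\Theta_2<\arctan\sqrt{U_0}<\pi/4 .$$
In particular $\theta_2<\pi/6$ and $z_*\leq1-\sqrt3/2<0.134$. This proves (1). Smoothness follows from transversality.

The return map $(\xi,z)\mapsto(\xi-L(z),H(z))$ preserves the restriction of the symplectic form, which up to sign is $d\xi\wedge d(e^{-\xi/2}\cos\theta)=-e^{-\xi/2}d\xi\wedge dz$. This proves (2).

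By \eqref{scalar} and \eqref{gap},
$$L=\int_0^h(\cot\Theta_2-\cot\Theta_1)\,d\eta=2(\pi-\delta)+\int_0^h(1-\tanh\eta)(\cot\Theta_2-\cot\Theta_1)\,d\eta .$$
Assume $\delta\leq1/3$. Since $\Delta\geq\delta$ and $\Theta_2<\pi/4$,
$$\cot\Theta_2-\cot\Theta_1\geq1-\cot\Big(\frac\pi4+\delta\Big)=\frac{2\tan\delta}{1+\tan\delta}\geq\frac32\delta .$$
Also $\theta_1<0.86$. The slope of $\Theta_1$ is at most $1/2$ while $\Theta_1\leq\pi/2$, and at most $1$ while $\Theta_1\leq3\pi/4$. So $h\geq2(\pi/2-0.86)+\pi/4>2$. As $\int_0^2(1-\tanh\eta)\,d\eta=2-\log\cosh2>2/3$, item (3) follows.
\end{proof}

\subsection{Amplitude and phase lag}

Take the orbit with label $z\in(0,2-z_*)$. Let $\tau$ be the decrease of $\xi$ since the start, and follow $\varphi$ continuously from the value $0$. The orbit converges to $X=0$, and near this point $d\log w/d\tau=\nu+O(|w|^2)$. So the limit
$$\log W(z)=\lim_{\tau\to\infty}(\log w-\nu\tau)$$
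exists and is continuous in $z$, and $\log W(z)-\log\sqrt{2z}\to0$ as $z\to0$. We define
$$\lambda=-\frac{\im\log W}{\omega},\qquad\kappa=\Lambda(\log W),\qquad G=\frac12e^{\kappa}.$$
The function $\lambda$ is the phase lag of the orbit with respect to the linear oscillation. From the definitions,
\begin{equation}\label{conj}
2\log|W|=\kappa+\frac\lambda2,\qquad\Lambda\big(\overline{\log W}\big)=\kappa+\lambda .
\end{equation}
After its first arch, the orbit is the mirror image of an orbit with label $H(z)$. Hence $\log W(z)=\log W(H(z))+i\pi-\nu L(z)$, that is,
\begin{equation}\label{cocycle}
\kappa(z)=\kappa(H(z))+\ell,\qquad\lambda(z)=\lambda(H(z))+L(z)-2\ell .
\end{equation}

\begin{lemma}\label{koenigs}
On $(0,2-z_*)$ we have $G'=e^{-\lambda/2}$.
\end{lemma}

\begin{proof}
As $z\to0$ we have $G(z)/z\to1$ and $\lambda(z)\to0$. The iterates $H^n$ tend to $0$ locally uniformly, so $G=\lim e^{n\ell}H^n$ by \eqref{cocycle}. By Lemma \ref{arch}(2) and \eqref{cocycle}, the derivative of $e^{n\ell}H^n$ is $\exp\big((\lambda\circ H^n-\lambda)/2\big)$. It converges locally uniformly to $e^{-\lambda/2}$.
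\end{proof}

\begin{lemma}\label{lag}
For $0<z<1$,
$$\tfrac23\log(1-z)\leq\lambda(z)\leq-\tfrac53\log(1-z).$$
Consequently $(1-z)^{5/6}\leq G'(z)\leq(1-z)^{-1/3}$.
\end{lemma}

The proof is given in the Appendix.

\subsection{The stretching inequalities}

Let $I=(z_*,2-z_*)$. By Lemma \ref{koenigs} and \eqref{cocycle}, $\kappa$ is increasing and maps $I$ onto an interval of length $\ell$. We write
$$\kappa(I)=(\kappa(1)-q_*,\ \kappa(1)+p_*),\qquad p_*+q_*=\ell .$$
For $z\in I$ we set
$$\Phi(z)=(\kappa+\lambda)(z)-(\kappa+\lambda)(2-z),$$
so that $\Phi(2-z)=-\Phi(z)$.

\begin{proposition}\label{stretch}
The following hold.
\begin{enumerate}
\item $p_*<\log3<q_*$.
\item As $z\downarrow z_*$ we have $\kappa(2-z)-\kappa(z)\to\ell$ and
$$\liminf\big(\lambda(2-z)-\lambda(z)\big)\geq2\pi-2\ell .$$
Hence $\liminf\Phi(2-z)\geq2\pi-\ell>\ell+\log4+0.14$.
\item There is $z_1\in(z_*,1)$ such that $\kappa(1)-\kappa(z_1)\leq\log4$ and $\Phi(2-z_1)>q_*+0.14$.
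\end{enumerate}
\end{proposition}

\begin{proof}
In Lemma \ref{lag} the upper bound for $G'$ is convex and the lower bound is concave. So for $0<z\leq0.134$ the trapezoid rule gives
\begin{align}
G(z)&\leq\tfrac12\big(1+0.866^{-1/3}\big)z<1.025\,z,\label{up}\\
G(\tfrac94z)-G(z)&\geq\tfrac58\big(0.866^{5/6}+0.698^{5/6}\big)z>1.017\,z.\label{down}
\end{align}

(1) We have $G(1)\geq6/11$ and $e^\ell<10.75$. By \eqref{up}, $e^{p_*}=e^\ell G(z_*)/G(1)<3$. Since $\ell>\log9$, it follows that $q_*>\log3$.

(2) As $z\downarrow z_*$, both $z$ and $H(2-z)$ tend to $z_*$. The two limits follow from \eqref{cocycle}, applied at $2-z$, and from Lemma \ref{arch}(3). Finally, $2\pi-2\ell>1.533>\log4+0.14$.

(3) If $q_*\leq\log4$, any $z_1$ close to $z_*$ works, by (2). Otherwise there is $z'\in(z_*,1)$ with $G(z')=G(1)/4$. Suppose, for a contradiction, that
$$\Phi(2-z)\leq q_*+0.14\qquad\text{for all }z\in[z',1].$$
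Put $p=\kappa(2-z')-\kappa(1)$. Then $q_*<\ell-p$, so on $[z',1]$ we have
\begin{equation}\label{fail}
\Phi(2-z)<\ell+0.14-p .
\end{equation}

We first bound $p$ from below. By Lemma \ref{koenigs}, inequality \eqref{fail} reads
$$\frac{G'(z)}{\sqrt{G(z)}}<e^{(\ell+0.14-p)/2}\,\frac{G'(2-z)}{\sqrt{G(2-z)}} .$$
Integrating over $[z',1]$ and dividing by $2\sqrt{G(1)}$, we get
$$\tfrac12\leq e^{(\ell+0.14)/2}\big(1-e^{-p/2}\big)<3.517\big(1-e^{-p/2}\big).$$
Therefore $e^{-p}<0.736$, and $p>0.3$.

We now bound $p$ from above. Let $z''=H(2-z')<0.134$. By \eqref{cocycle},
$$\frac{G(z')}{G(z'')}=\frac{e^{\ell-p}}4<1.98 ,$$
while \eqref{up} and \eqref{down} give $G(\frac94z'')>1.99\,G(z'')$. Hence $z'<\frac94z''<0.302$.

Consider the arch with label $2-z'$. In the notation of Lemma \ref{arch}, $z'=1-\cos\theta_1$ and $z''=1-\cos\theta_2$, so $\sin(\theta_1/2)<\frac32\sin(\theta_2/2)$. The function $t\mapsto\arcsin(3t/2)-\arcsin t$ is increasing and $\theta_2<\pi/6$. Thus
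$$\delta<2\arcsin\Big(\frac32\sin\frac\pi{12}\Big)-\frac\pi6<0.28,$$
and $L(2-z')>2\pi-0.28$. Lemma \ref{lag} gives $\lambda(z'')>-0.1$ and $\lambda(z')<0.6$. Using \eqref{cocycle} once more,
\begin{align*}
\Phi(2-z')&=p+\log4+L(2-z')-2\ell+\lambda(z'')-\lambda(z')\\
&>p+1.386+1.533-0.28-0.1-0.6=p+1.939 .
\end{align*}
Comparison with \eqref{fail} gives $2p<2.515-1.939<0.6$. This contradicts $p>0.3$.
\end{proof}

\section{The existence of chaotic geodesics in $\hK$}\label{chaos}

\subsection{Excursions close to zero temperature}

We return to the true equation \eqref{geo}. Let $\gamma_{\rho,z}$ be the geodesic which leaves $(\rho,0)$ with label $z$.

\begin{lemma}\label{asym}
Fix $\xi_0\geq0$ and a compact interval $I'\subset I$. For all large $\rho$ and all $z\in I'$, the geodesic $\gamma_{\rho,z}$ reaches the line $\xi=\xi_0$. Stop it there, and let $X(\rho,z)\in\Sigma$ be its final data, with $\varphi$ followed continuously from $0$. Then $X(\rho,z)$ is continuous, and:
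\begin{enumerate}
\item $\log Z_{\xi_0}(X(\rho,z))=\nu(\rho-\xi_0)+\log W(z)+o(1)$;
\item the arc meets the axis more steeply at its initial point than at any other point;
\item if $\xi_0>0$ the arc lies in $K$, and if $\xi_0=0$ its length is $\pi+o(1)$.
\end{enumerate}
The errors tend to $0$ as $\rho\to\infty$, uniformly in $z\in I'$.
\end{lemma}

\begin{proof}
Where $X$ is small we can use $\tau=\rho-\xi$ as independent variable. The equation for $X$ differs from its linearization by $O(|X|^3)$, uniformly in $\xi\geq0$. Hence $Z=Z_\xi(X)$ satisfies
\begin{equation}\label{logZ}
\frac{d\log Z}{d\tau}=\nu+O(|Z|^2).
\end{equation}

Given a small $\epsilon>0$, choose a time $T$ at which all orbits of \eqref{lim} with label in $I'$ satisfy $|w|<\epsilon/2$. On $[0,T]$ the orbit $\gamma_{\rho,z}$, translated by $-\rho$, converges uniformly to the corresponding orbit of \eqref{lim}. So for large $\rho$ we have $|Z|<\epsilon$ at time $T$. From then on, by \eqref{logZ}, $|Z|$ decays at exponential rate at least $1/8$. The geodesic therefore reaches $\xi=\xi_0$ transversally, and $\log Z-\nu\tau$ varies by $O(\epsilon^2)$ on the way. The same bound holds for $\log w-\nu\tau$ along the limit orbit. Letting $\rho\to\infty$ and then $\epsilon\to0$, we get (1).

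For $z\in I'$ the initial angle with the axis exceeds $\theta_*$ by a fixed amount. All later angles of the limit orbit are smaller than $\theta_*$, and after time $T$ the true angles are $O(\epsilon)$. This gives (2).

Up to time $T$, the coordinate $\eta$ is bounded and $\xi$ tends to infinity with $\rho$. So this piece lies in $K$ and its length tends to $0$. Afterwards $X=O(\epsilon)$, and the length element is $(1+O(\epsilon^2))\sech(\xi/2)\,|d\xi|$. Since $\int_0^\infty\sech(\xi/2)\,d\xi=\pi$, item (3) follows.
\end{proof}

In the rest of this section $\xi_0=0$. The backward prolongation of $\gamma_{\rho,z}$ is the mirror image of $\gamma_{\rho,2-z}$ in the axis. Together the two arcs form an excursion $\Gamma(\rho,z)$, whose unique steepest crossing is $(\rho,0)$.

Suppose that $\Gamma(\rho,z)$ ends with data $(\eta,\theta)$. Its prolongation, reflected in the line $\xi=0$ and run backwards, arrives at that line with data $(\eta,-\theta)$. Therefore, if
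\begin{equation}\label{glue}
X(\rho',2-z')=S^nR\,X(\rho,z),
\end{equation}
then the next excursion is $\Gamma(\rho',z')$, up to the reflections in the two coordinate lines. In this case the two final angles $\varphi$ add up to $n\pi$. Along each arc, $\varphi$ is a multiple of $\pi$ exactly on the axis, and it is increasing there. So the geodesic meets the axis exactly $n-1$ times strictly between the two steepest crossings.

\subsection{Proof of Theorem \ref{symbolic}}

Let $z_1$ be as in Proposition \ref{stretch}. By item (2) of that proposition we can choose $z_0\in(z_*,z_1)$ with
\begin{equation}\label{z0}
\Phi(2-z_0)>\ell+\log4+0.14 .
\end{equation}
Put $I'=[z_0,2-z_0]$ and
$$B_1=[1,2-z_0],\qquad B_0=[z_1,2-z_1],\qquad B_{-1}=[z_0,1].$$
Given an admissible sequence with $n_i\geq N$, we look for excursions $\Gamma(\rho_i,y_i)$ with parameters in the product
$$\mathcal B=\prod_{i\in\mathbb Z}\,[\ell n_i-C_0,\ \ell n_i+C_0]\times B_{m_i}.$$
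Write $X_i^+=X(\rho_i,y_i)$ and $X_i^-=X(\rho_i,2-y_i)$. By \eqref{glue}, it is enough to solve $X_{i+1}^-=S^{n_i}RX_i^+$ for all $i$. By \eqref{deck} and the injectivity in Lemma \ref{ab}, this is equivalent to the vanishing of all the quantities
$$E_i=\beta(X_i^+)+\ell n_i-\alpha(X_{i+1}^-),\qquad E_i'=\beta(X_i^-)+\ell n_{i-1}-\alpha(X_{i-1}^+).$$
We shall solve $E_i=F_i=0$, where $F_i=E_i-E_i'$.

By Lemmas \ref{ab} and \ref{asym} and by \eqref{conj},
$$\alpha(X(\rho,z))=\kappa(z)+o(1),$$
$$\big|\beta(X(\rho,z))+\rho-(\kappa+\lambda)(z)-c_0\big|<0.069+o(1).$$
Thus $E_i-(\ell n_i-\rho_i)$ is bounded by a constant which depends only on $I'$, once all the $\rho_j$ are large. We fix $C_0$ larger than this constant, and then take $N$ large. Now $E_i$ is positive when $\rho_i$ is at the left end of its interval, and negative when it is at the right end.

Next,
\begin{equation}\label{Fi}
F_i=\Phi(y_i)+D_i-\ell m_i+\varepsilon_i+o(1),\qquad D_i=\kappa(y_{i-1})-\kappa(2-y_{i+1}).
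\end{equation}
Here $|\varepsilon_i|<0.138$, and the last error tends to $0$ uniformly as $N\to\infty$. When $y_i=1$ we can take $\varepsilon_i=0$, because then $X_i^+=X_i^-$.

\medskip
\textbf{Claim:} For large $N$, $F_i$ is negative when $y_i$ is at the left end of $B_{m_i}$, and positive when it is at the right end.
\medskip

Split $D_i$ as
$$D_i=\big[\kappa(y_{i-1})-\kappa(1)\big]+\big[\kappa(1)-\kappa(2-y_{i+1})\big].$$
Consider the bracket which involves $y_j$, where $j=i\pm1$. If $m_j=\pm1$, it is zero or has the sign of $m_j$, and its modulus is at most $q_*$. If $m_j=0$, its modulus is at most $\log4$. Both statements follow from Proposition \ref{stretch}(1) and (3).

Let $m_i=1$. By admissibility, one neighbouring difference is $1$ and the other is $0$ or $1$, so $D_i\geq-\log4$. At $y_i=2-z_0$, formulas \eqref{z0} and \eqref{Fi} give $F_i>0.002+o(1)$. At $y_i=1$ we have
$$F_i\leq\kappa(2-z_0)-\kappa(z_0)-\ell+o(1),$$
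which is negative for large $N$, since $\kappa(I)$ is an open interval of length $\ell$.

Let $m_i=-1$. Now $D_i\leq\log4$. At $y_i=z_0$ we get $F_i<-0.002+o(1)$. At $y_i=1$ we get $F_i\geq\ell-\kappa(2-z_0)+\kappa(z_0)+o(1)>0$.

Let $m_i=0$. The neighbouring differences have opposite signs, so $|D_i|\leq q_*$. The claim follows from $\Phi(2-z_1)=-\Phi(z_1)>q_*+0.14$.

\medskip
We finish by the Poincar\'e--Miranda argument. Define a map of $\mathcal B$ by adding $(E_i,-F_i)$ to $(\rho_i,y_i)$ and projecting each coordinate back onto its interval. This map is continuous in the product topology, so it has a fixed point by the Schauder--Tychonoff theorem. A coordinate at an end of its interval is moved strictly inwards. Hence all coordinates of the fixed point are interior, and all $E_i$ and $F_i$ vanish there.

The resulting geodesic has properties (1) and (2). It is complete, because each excursion has length close to $2\pi$. If $(n_i)$ has period $j$, we apply the same argument to the $j$-periodic points of $\mathcal B$. After $j$ excursions the geodesic repeats itself up to a symmetry of order at most two, so it is closed. \qed

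\subsection{Entropy and closed geodesics}

In Section \ref{higher} we shall need geodesics which avoid the origin of $\hK$, that is, the point $r=s=0$.

\begin{proposition}\label{entropy}
The unit tangent bundle of $\hK\setminus\{0\}$ contains a compact invariant set with topological entropy larger than $1/100$. Moreover, $\hK\setminus\{0\}$ contains infinitely many closed geodesics with lengths tending to $4\pi$.
\end{proposition}

\begin{proof}
Let $\mathcal S$ be the subshift formed by all concatenations of the blocks
$$N+(0,1,2,2,1,0)\qquad\text{and}\qquad N+(0,1,2,3,3,2,1,0).$$
Its sequences are admissible, and its entropy is at least $\frac18\log2$. Consider all pairs formed by a sequence in $\mathcal S$ and a solution of $E_i=F_i=0$ in the corresponding product $\mathcal B$. They form a compact shift invariant set. Let $Y$ be the set of initial unit vectors of the associated arcs $\gamma_{\rho_0,y_0}$, together with their images under the reflections.

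Then $Y$ is a compact cross section of a compact invariant set of the flow, and its return map sends each steepest crossing to the next one. By Lemma \ref{asym}, the return time is continuous, and it lies between $6$ and $7$ if $N$ is large. A vector of $Y$ determines its sequence $(n_i)$, by Theorem \ref{symbolic}(2). The resulting map $Y\to\mathcal S$ is onto, and it is continuous because its graph is compact. It semiconjugates the return map to the shift. By the variational principle and Abramov's formula, the entropy of the flow is at least $\frac1{56}\log2>1/100$.

Suppose that one of these geodesics passed through the origin between $\Gamma_i$ and $\Gamma_{i+1}$. It would then be invariant under $(\xi,\eta)\mapsto(-\xi,-\eta)$ with time reversed. This would give $n_{i-1}=n_{i+1}$, that is, $m_i+m_{i+1}=0$, which admissibility excludes.

Finally, by Lemma \ref{asym}(1), the angle $\varphi$ of $X(\rho,1)$ is continuous and tends to infinity with $\rho$. So it is an odd multiple of $\pi/2$ along a sequence $\rho\to\infty$. For these values, $\gamma_{\rho,1}$ starts orthogonally to the axis and ends orthogonally to the line $\xi=0$, away from the origin. Its four reflected copies form a closed geodesic of length $4\pi+o(1)$. Since $\rho\to\infty$, infinitely many of these geodesics are distinct.
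\end{proof}

\section{On first integrals and geodesic loops in the open square}\label{integrals}

Here we prove Theorem \ref{square}. The passage to the leading homogeneous part of a first integral is a standard device (see \cite{Zig}).

\begin{proof}[Proof of Theorem \ref{square}]
Fix $\xi_0>0$ and use the notation of Lemma \ref{asym}. The angle $\varphi$ of $X(\rho,1)$ is a multiple of $\pi$ along a sequence $\rho\to\infty$. For these values, $\gamma_{\rho,1}$ and its mirror image in the axis form a geodesic loop in $K$, based at $(\xi_0,0)$ and passing through $(\rho,0)$. This proves the second assertion.

Suppose that $\Psi$ is a nonconstant real analytic first integral. For small $Z\in\mathbb C$, take the unit vector over the line $\xi=\xi_0$ with data $Z_{\xi_0}^{-1}(Z)$, and let $\Psi_+(Z)$ be the value of $\Psi$ on it. Let $\Psi_-(Z)$ be the value of $\Psi$ on the same vector reflected in the axis and reversed. The arc $\gamma_{\rho,z}$ and its backward prolongation up to $\xi=\xi_0$ lie in $K$. Hence, for $z\in I$ and large $\rho$,
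\begin{equation}\label{inv}
\Psi_+\big(Z_{\xi_0}(X(\rho,z))\big)=\Psi_-\big(Z_{\xi_0}(X(\rho,2-z))\big).
\end{equation}
Letting $\rho\to\infty$ gives $\Psi_+(0)=\Psi_-(0)$, and we may assume that this value is $0$. Neither function vanishes identically, since otherwise $\Psi$ would vanish on a flow box, and then everywhere.

Let $j_\pm\geq1$ be the order of $\Psi_\pm$ at $0$. Let $M_\pm>0$ be the maximum on the unit circle of the modulus of its leading homogeneous part. By Lemma \ref{asym}(1), and because $e^{i\omega\rho}$ runs over the whole circle,
$$\limsup_{\rho\to\infty}\ e^{j_\pm(\rho-\xi_0)/4}\,\big|\Psi_\pm\big(Z_{\xi_0}(X(\rho,z))\big)\big|=M_\pm|W(z)|^{j_\pm}.$$
So \eqref{inv} implies that $j_+=j_-$ and that $|W(2-z)/W(z)|$ is constant on $I$. Its value at $z=1$ is $1$. On the other hand, by \eqref{conj} and Proposition \ref{stretch}(2),
$$\liminf_{z\downarrow z_*}\ 2\log\Big|\frac{W(2-z)}{W(z)}\Big|\geq\ell+\frac{2\pi-2\ell}{2}=\pi .$$
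This is a contradiction.
\end{proof}

\section{On Markov probabilities with more symbols and longer memory}\label{higher}

\subsection{A totally geodesic copy of the surface}

We use the following facts from \cite{Nag} (Theorems 2, 5 and 7, applied to the graph of words of length $k$). The manifold $\cN_k$ has two flat torsion free connections which are dual with respect to $g$. Affine coordinates for the first are given by $\log J$ modulo constants and coboundaries. Affine coordinates for the second are given by the numbers $\mu[y,x]=J(y,x)\mu[x]$. By duality, their average is the Levi-Civita connection. So a submanifold which is affine in both systems of coordinates is totally geodesic.

For $k=1$, the map constructed below is a memoryless Markov embedding in the sense of \cite{WW}.

\begin{lemma}\label{embed}
For all $d\geq2$ and $k\geq1$ there is an injective, isometric and totally geodesic immersion of $\hK\setminus\{0\}$ into $\hN_k$.
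\end{lemma}

\begin{proof}
Take $\mathcal A=\mathbb Z/d$. For $j\in\mathcal A$, put $\bar j=0$ and $\chi(j)=1$ if $j=0$, and put $\bar j=1$ and $\chi(j)=1/(d-1)$ otherwise. Given $(y,x)$, let
$$j=x_1+\dots+x_k,\qquad j'=y+x_1+\dots+x_{k-1}.$$
Take a point $(\psi_0,\psi_1)$ of $\hK$, with matrix $P$ and stationary vector $(\varpi_0,\varpi_1)$. We send it to the point with coordinates $\psi_{\bar j}(\overline{j'})\sqrt{\chi(j')}$. Its Jacobian and a stationary vector are
$$J(y,x)=P_{\bar j,\overline{j'}}\ \chi(j'),\qquad\mu[x]=d^{1-k}\,\varpi_{\bar j}\,\chi(j).$$
Indeed, $j'$ runs over $\mathcal A$ when $y$ does, and $j$ runs over $\mathcal A$ when $x_k$ does.

Let us check irreducibility. One step of the chain rotates the word $x$ cyclically and adds $j'-j$ to the symbol brought to the front. Away from the origin we have $r>0$ or $s>0$, so the transition $j_0\to j_0$ is allowed for some $j_0\in\{0,1\}$. This transition just rotates the word. The path $j_0\to1-j_0\to j_0$ is always allowed, and up to rotation it adds $1$ and $-1$ to two adjacent symbols. These two operations act transitively on the words with sum $j_0$. Every word leads to such a word, and every word is recurrent because $\mu[x]>0$. So the chain is irreducible.

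Substitution in \eqref{metric} shows that the map is isometric. On $K$, the matrices $\log P$ represent all functions on $\{0,1\}^2$ modulo constants and coboundaries. Coboundaries pull back to coboundaries, so the image of $K$ is affine for the first connection. The numbers $\mu[y,x]$ are linear functions of the numbers $\varpi_iP_{i,i'}$, so it is also affine for the second. Hence the image of $K$ is totally geodesic. By analyticity, the second fundamental form vanishes on the whole connected surface $\hK\setminus\{0\}$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Items (1) and (2) follow from Proposition \ref{entropy} and Lemma \ref{embed}.

For item (3) we use the theorem of Morales-Ruiz and Ramis \cite{MR}. Suppose that a holomorphic Hamiltonian system with $n$ degrees of freedom has $n$ independent meromorphic first integrals in involution near a nonconstant integral curve. Then the differential Galois group of the variational equation along the curve has abelian identity component. In particular, the monodromy group has an abelian subgroup of finite index.

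The weights $\mu[x]$ are rational functions of $\psi$. So the geodesic flow extends holomorphically over the open subset of the product of complex spheres where the weights are regular and nonzero. The image of the axis under Lemma \ref{embed} is the unit speed geodesic $a=b=\sin^2(t/2)$. It extends to $t\in\mathbb C/4\pi\mathbb Z$ with finitely many points removed.

The surface is totally geodesic and has curvature $1/(2a)$ along this curve. So the variational equation contains the Jacobi equation $y''(t)+y/(2a)=0$ as a subsystem. In the variable $a$ it reads
\begin{equation}\label{fuchs}
a(1-a)\frac{d^2y}{da^2}+\Big(\frac12-a\Big)\frac{dy}{da}+\frac{y}{2a}=0 .
\end{equation}
The map $t\mapsto a$ has finite degree. Hence the monodromy group of the subsystem has finite index in that of \eqref{fuchs}.

The exponents of \eqref{fuchs} at $0$ are $(1\pm i\sqrt7)/4$, so the local monodromy there has eigenvalues of different moduli. Both exponents at $\infty$ are $0$, so the local monodromy there is unipotent and not the identity. No nonzero powers of these two matrices commute. Thus the monodromy group has no abelian subgroup of finite index, and (3) follows. \qed

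\section{Appendix - On the phase lag}

\begin{proof}[Proof of Lemma \ref{lag}]
Let $0<z<1$, and let $\mathcal E_0=-\log(1-z)$ be the initial value of the function \eqref{energy}. The orbit stays in $|\theta|<\pi/2$, so we can use $\tau$ as independent variable throughout:
$$\eta'=\tan\theta,\qquad\theta'=-\tfrac12(\tan\theta+\tanh\eta).$$
Direct computation gives
$$\mathcal E'=-\tfrac12\tan^2\theta,\qquad\big(\eta\theta+\tfrac14\eta^2\big)'=\theta\tan\theta-\tfrac12\eta\tanh\eta .$$
Integrating over $[0,\infty)$, we obtain
\begin{equation}\label{virial}
\int_0^\infty\tan^2\theta\,d\tau=2\mathcal E_0,\qquad\int_0^\infty\eta\tanh\eta\,d\tau=2\int_0^\infty\theta\tan\theta\,d\tau\leq4\mathcal E_0 .
\end{equation}

We have $|w|^2=\theta^2+\frac12\theta\eta+\frac12\eta^2\geq\frac7{16}\eta^2$. So $c=\eta^2/(2|w|^2)$ lies in $[0,8/7]$. The argument of $w$ satisfies
$$\frac{(\arg w)'}{\omega}=\frac{\theta\eta'-\eta\theta'}{|w|^2}=(1-c)\frac{\tan\theta}{\theta}+c\,\frac{\tanh\eta}{\eta}.$$
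By the definition of $\lambda$,
$$\lambda(z)=\int_0^\infty\Big[c\Big(1-\frac{\tanh\eta}{\eta}\Big)-(1-c)\Big(\frac{\tan\theta}{\theta}-1\Big)\Big]d\tau .$$
The elementary inequalities $\eta\coth\eta\leq1+\eta^2/3$ and $\arctan t\geq3t/(3+t^2)$, for $t\geq0$, give
$$0\leq1-\frac{\tanh\eta}{\eta}\leq\frac13\eta\tanh\eta,\qquad0\leq\frac{\tan\theta}{\theta}-1\leq\frac13\tan^2\theta .$$
So the integrand lies between $-\frac13\tan^2\theta$ and $\frac8{21}\eta\tanh\eta+\frac1{21}\tan^2\theta$. By \eqref{virial},
$$-\frac23\mathcal E_0\leq\lambda(z)\leq\frac{34}{21}\mathcal E_0\leq\frac53\mathcal E_0 .$$
The bounds for $G'$ follow from Lemma \ref{koenigs}.
\end{proof}

\end{document}
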